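# The Price of Stable Target Recoverability: A Staircase Law for Progressive Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Wang's modular framework, each intermediate state of a deep network has two duties. It approximates the target, and it retains what later modules need in order to do better. We determine the cost of the second duty when the later modules have a limited Lipschitz constant. Consider Lipschitz targets $[0,1]^d\to\mathbb R^m$ with $m\ge 2d+1$, a state with error $\varepsilon$, and later modules with total Lipschitz constant $\varepsilon^{-\lambda}$ that must divide the error by $b$. For $b$ up to a small power of $1/\varepsilon$, the number of bits needed to specify the state has exact order $\varepsilon^{-d}$ times one of $1,\log b,b,b^2,\dots,b^d$. It jumps at $\lambda=d/(m-d+j)$ for $j=0,\dots,d$. The lower bounds hold for every architecture, and ReLU networks attain them up to logarithms. For exact recovery from a state of optimal description length, the best Lipschitz constant has order $\varepsilon^{-d/(m-d)}$. One extra logarithmic factor in the description lowers it to $\varepsilon^{-d/(m-d+1)+o(1)}$.

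## 1 Introduction

Classical approximation theorems describe the output of a neural network [6, 7]. A more recent question is whether the intermediate states can be useful approximations too. Wang [1] studies this for a cascade of abstract modules in which the state itself estimates the target and each module halves the error bound. The central condition is Target Recoverability (TR): the target must remain a continuous function of the current state.

Several later works develop progressive approximation. Wang, Wei and Li [2] study residual networks with nonincreasing error. Zhang, Shen and Xu obtain monotone convergence [3] and geometric layer-wise rates [4]. Huang, Pang and Ye [5] obtain optimal rates at every step of a fixed recurrence. The constructions in [3–5] read the estimate from a larger hidden state, which has room for information about the input.

The model of [1] has no such room, so that information must be hidden inside the approximation error. This raises two questions. How sensitive must the later modules be in order to read it? If their sensitivity is limited, how much of their work must the earlier modules do in advance? To our knowledge, neither has been answered. Lipschitz widths [8] concern a different quantity, namely sensitivity to parameters.

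The closest geometric work is on thick embeddings. Kolmogorov and Barzdin [9] and Gromov and Guth [10] identified the exponent $1/(m-q)$ for embedding $q$-dimensional complexes in $\mathbb R^m$. We show that each of the exponents with $0\le q\le d$ marks a transition for progressive approximation, and we find the cost between consecutive transitions.

The contributions are the following.

- We prove matching bounds for the size of the earlier modules in terms of the Lipschitz constant of the later ones. The answer is a staircase with $d+2$ steps.
- We find the optimal Lipschitz exponent in the exact TR condition, for states of optimal and of nearly optimal description length. The two exponents differ.

## 2 Theoretical Analysis of Stable Progressive Approximation

### 2.1 Problem Setup

Let $\mathcal X=[0,1]^d$, regarded as a subset of $\mathbb R^m$, where $m\ge2d+1$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the uniform norm. The target class $\mathcal L$ consists of all 1-Lipschitz maps $\mathcal X\to[-1,1]^m$. Throughout, $0<\varepsilon\le1/4$, and positive constants $c,C$ depend only on $d$ and $m$. PL means continuous and piecewise linear.

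Cut a cascade $H_N\circ\cdots\circ H_1$ after module $i$. The prefix computes the *state* $\phi=H_i\circ\cdots\circ H_1$. The remaining modules form the *decoder* $h:\mathbb R^m\to\mathbb R^m$.

Some hypothesis on dimension is needed, although [1] states none. For $d=m=1$ and $f(x)=x$, the TR maps are strictly monotone, so the density lemma of [1] fails. For $m\ge2d+1$, general position gives PL embeddings $\phi_i\to f$. PL extensions of $\phi_{i+1}\circ\phi_i^{-1}$ then form a progressive cascade. We work in this range, where existence is assured and only the cost is in question.

### 2.2 Key Definitions and Preliminaries

**Definition (Refinable State).** Let $2\le b\le\infty$ and $\Lambda\ge1$. A continuous map $\phi:\mathcal X\to\mathbb R^m$ is *$(\varepsilon,b,\Lambda)$-refinable for $f$* if there is a $\Lambda$-Lipschitz $h$ with
$$\|\phi-f\|\le\varepsilon,\qquad \|h\circ\phi-f\|\le\varepsilon/b .$$
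We call $b$ the *gain*. The case $b=\infty$ is TR with a Lipschitz decoder.

**Definition (Prefix Cost).** $S(\varepsilon,b,\Lambda)$ is the least value of $\log_2|\Phi|$ over families $\Phi$ that contain an $(\varepsilon,b,\Lambda)$-refinable state for every $f\in\mathcal L$.

The decoder is not charged. It may depend on $f$ and have any size. By Kolmogorov and Tikhomirov [11], a smallest $\varepsilon$-net of $\mathcal L$ has log-cardinality $\asymp\varepsilon^{-d}$. Hence
$$c\,\varepsilon^{-d}\le S(\varepsilon,b,\Lambda)\le C\varepsilon^{-d}b^d. \tag{1}$$
At the lower end, refinability is free. At the upper end, the prefix could have reached the final accuracy by itself.

**Property (Decoder Criterion).** Suppose that
$$|f(x)-f(y)|\le\Lambda|\phi(x)-\phi(y)|+\delta\quad\text{for all }x,y\in\mathcal X. \tag{2}$$
Then McShane's formula $h_k(z)=\min_y\big(f_k(y)+\Lambda|z-\phi(y)|\big)$ defines a $\Lambda$-Lipschitz map with $f_k-\delta\le h_k\circ\phi\le f_k$.

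### 2.3 Main Results

For $0\le j\le d$ put
$$\lambda_j=\frac d{m-d+j},$$
so that $1>\lambda_0>\dots>\lambda_d=d/m$. Put $E_{-1}(b)=1$, $E_0(b)=\log_2b$, and $E_j(b)=b^j$ for $j\ge1$.

**Theorem 1 (Staircase Law).** *For $0\le j\le d$ and $2\le b<\infty$:*

*(a) If $\Lambda\le c\,b^{-1}\varepsilon^{-\lambda_j}$, then $S(\varepsilon,b,\Lambda)\ge c\,\varepsilon^{-d}E_j(b)$.*

*(b) If $\Lambda\ge Cb^{3}\varepsilon^{-\lambda_j}$, then $S(\varepsilon,b,\Lambda)\le C\varepsilon^{-d}E_{j-1}(b)$, with PL states.*

*Consequently, fix $\lambda\in[0,1]$ with $\gamma:=\frac14\min_j|\lambda-\lambda_j|>0$. For all sufficiently small $\varepsilon$, uniformly in $2\le b\le\varepsilon^{-\gamma}$,*
$$
S(\varepsilon,b,\varepsilon^{-\lambda})\asymp\varepsilon^{-d}\cdot
\begin{cases}
1,&\lambda>\lambda_0,\\
\log b,&\lambda_1<\lambda<\lambda_0,\\
b^j,&\lambda_{j+1}<\lambda<\lambda_j,\quad 1\le j<d,\\
b^d,&\lambda<\lambda_d .
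\end{cases} \tag{3}
$$

*Note:* For $d=2$ and $m=5$, the jumps occur at $\lambda=2/3$, $1/2$ and $2/5$. Between jumps, even a polynomial increase in the Lipschitz constant saves only a constant factor.

The two lowest steps persist for exact recovery.

**Theorem 2 (Exact Recoverability).**

*(a) If $\Lambda\ge C\varepsilon^{-\lambda_0}$, then $S(\varepsilon,\infty,\Lambda)\le C\varepsilon^{-d}$.*

*(b) If $\Lambda\ge\varepsilon^{-\lambda_1}e^{C\sqrt{\log(1/\varepsilon)}}$, then $S(\varepsilon,\infty,\Lambda)\le C\varepsilon^{-d}\log(1/\varepsilon)$.*

*(c) Conversely, if $A\ge1$ and $S(\varepsilon,\infty,\Lambda)\le A\varepsilon^{-d}$, then*
$$\Lambda\ge c\max\{2^{-CA}\varepsilon^{-\lambda_0},\ A^{-1}\varepsilon^{-\lambda_1}\}.$$

In particular, no family of $\varepsilon^{-d-o(1)}$ bits improves on the exponent in (b).

**Corollary 3 (ReLU Prefixes).** *Fix a sufficiently large constant $C_*$. Consider ReLU networks of depth at most $\log^{C_*}(1/\varepsilon)$ whose parameters are bounded by $\varepsilon^{-C_*}$. In the regime of (3), the least number of nonzero parameters that provides a refinable state for every $f\in\mathcal L$ equals the right side of (3), up to powers of $\log(1/\varepsilon)$.*

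### 2.4 Proof Sketch: Memorizing a Skeleton

Put $q=d-j$. For the lower bound, let the target oscillate at scale $\varepsilon$ in $q$ input directions. Topology forces every accurate state to send about $\varepsilon^{-d}b^j$ separated inputs into one $(m-q)$-dimensional slice. The decoder can distinguish only about $(\Lambda b)^{m-q}$ locations in that slice. If there are too few locations, the state itself must determine most of the target values at these inputs (Appendix A).

For the upper bound, the state carries the address of the input's $\varepsilon$-cell in an erasure code, with one symbol in each coordinate. By continuity, a symbol is unreadable while it changes. We stagger the changes so that more than $q$ symbols are unreadable only near the $(j-1)$-dimensional skeleton of the grid. On that skeleton the prefix memorizes the target to the final accuracy. This costs $\varepsilon^{-d}E_{j-1}(b)$ bits (Appendices B and C).

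Thus the exponents of $b$ are integers because they are dimensions of skeleta. Appendix D treats exact recovery, and Appendix E treats ReLU networks.

### 2.5 Discussion

The results limit any quantitative strengthening of the halving schedule in [1].

- **Stable modules cannot be rate-optimal at every depth.** Suppose every target has an infinite cascade whose error bound halves at each module, and all modules after the first are $L$-Lipschitz, with $L\ge1$. A state with error bound $\varepsilon$ is then $(\varepsilon,2^k,L^k)$-refinable for all $k\ge 1$. Apply Proposition 4 below with $j=d$ and the largest admissible $k$. For small $\varepsilon$, the prefix needs at least $c\,\varepsilon^{-d-d^2/(m\log_2(2L)-d)}$ bits.
- **The cost comes from using the state as the estimate.** With $d$ additional unconstrained coordinates, one could carry $x$ along and take $\Lambda=1$.

Two questions remain open. We do not determine the cost for arbitrarily large gain when $\lambda<\lambda_1$. Also, the states in Theorem 2 are uniform limits of PL maps, and we bound only their description length. Stopping the construction gives PL states with any prescribed finite gain, but we do not bound their network size.

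## 3 Probability Approximation: The Staircase in Classification Tasks

Consider $m+1$ classes, and read a state $z$ through $\mathrm{Sm}(z)=\mathrm{Softmax}(z_1,\dots,z_m,0)$. The target posteriors are $\mathrm{Sm}\circ f$ with $f\in\mathcal L$. Define $S^{\rm pr}$ as we defined $S$, but measure both errors after applying $\mathrm{Sm}$. Then, for small $\varepsilon$,
$$S(C\varepsilon,b,\Lambda)\le S^{\rm pr}(\varepsilon,b,\Lambda)\le S(\varepsilon,b,\Lambda).$$
So Theorems 1 and 2 hold for posteriors, with the same exponents.

**Proof.** The absolute row sums of the Softmax Jacobian are $2p_k(1-p_k)\le1$. This gives the right inequality.

Every entry of $\mathrm{Sm}(f(x))$ is at least $\beta=e^{-2}/(m+1)$. Suppose $p=\mathrm{Sm}(z)$ is within $\delta\le\beta/2$ of this vector. Since $z_k=\log p_k-\log p_{m+1}$, we get $|z-f(x)|\le4\delta/\beta$. Applying this with $\delta=\varepsilon$ and with $\delta=\varepsilon/b$ gives the left inequality. ∎

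## 4 Conclusion

Even where Target Recoverability can always be arranged, it has a polynomial price. Either the later modules strongly amplify small differences between states, or the earlier modules memorize the target in advance on a skeleton of the input space. The Lipschitz constant determines the dimension of that skeleton, and no choice of architecture lowers the resulting description length.

## Appendix A: Proof of the Lower Bounds

We use the Poincaré–Miranda theorem. It says that a continuous map from a $q$-dimensional box to $\mathbb R^q$ has a zero if, for each $i$, its $i$-th component is nonpositive on the lower $i$-th face and nonnegative on the upper one.

**Proposition 4.** *Let $0\le j\le d$ and $2\le b<\infty$. If $(5\Lambda b)^{m-d+j}\le\frac12(8\varepsilon)^{-d}b^j$, then*
$$S(\varepsilon,b,\Lambda)\ge\tfrac14(8\varepsilon)^{-d}E_j(b).$$

**Proof.** Put $q=d-j$ and $\delta=\varepsilon/b$.

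**1. A family of targets.** A *plate* is a subset of $\mathcal X$ of the form
$$\big(4\varepsilon a+[0,2\varepsilon]^q\big)\times\{y\},\qquad a\in\mathbb Z^q,\quad y\in(4\delta\mathbb Z)^j .$$
There are $n\ge(8\varepsilon)^{-d}b^j$ plates. Distinct plates are at distance at least $4\delta$, and at least $2\varepsilon$ if $j=0$.

Let $V=\{0,4\delta\}$ if $j\ge1$. If $j=0$, let $V=4\delta\mathbb Z\cap[0,2\varepsilon]$, so that $|V|\ge\max(2,b/2)\ge\sqrt b$. Any assignment $\theta$ of values in $V$ to the plates is 1-Lipschitz. It therefore extends to a 1-Lipschitz function $F_\theta:\mathcal X\to[0,2\varepsilon]$. With $\zeta(s)=\operatorname{dist}(s,4\varepsilon\mathbb Z)-\varepsilon$, define
$$f_\theta(x)=\big(\zeta(x_1),\dots,\zeta(x_q),F_\theta(x),0,\dots,0\big)\in\mathcal L .$$

**2. The image of every plate meets one slice.** Fix $\phi$ within $\varepsilon$ of some $f_\theta$. On each plate and for each $i\le q$, the function $\zeta(x_i)$ runs from $-\varepsilon$ to $\varepsilon$. By Poincaré–Miranda, each plate $P$ contains a point $x_P$ with
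$$\phi(x_P)\in\{0\}^q\times[-\varepsilon,3\varepsilon]^{m-q}.$$
For $q=0$ this is immediate. Fix these points, which depend only on $\phi$.

**3. Counting.** Partition the slice into at most $(5\Lambda b)^{m-q}\le n/2$ sets of diameter at most $\delta/\Lambda$. Suppose $\phi$ is refinable for $f_\theta$, and $\phi(x_P),\phi(x_{P'})$ lie in the same set. Then $|\theta(P)-\theta(P')|\le3\delta$, so $\theta(P)=\theta(P')$.

Hence $\phi$ serves at most $|V|^{n/2}$ of the $|V|^n$ targets. It follows that $S\ge\frac n2\log_2|V|$. ∎

Theorem 1(a) follows at once, and we may assume its constant satisfies $c\le1$. For Theorem 2(c), note that $S(\varepsilon,b,\Lambda)\le S(\varepsilon,\infty,\Lambda)$. Apply the contrapositive of Theorem 1(a) with $(j,b)=(0,2^{2A/c})$ and with $(j,b)=(1,2A/c)$.

## Appendix B: Hiding Information in a State

For a pair $(x,y)$, write $\Delta g=|g(x)-g(y)|$. The set of *confused pairs* of $\phi$ at margin $\eta$ is
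$$\mathcal N(\phi,\eta)=\{(x,y)\in\mathcal X^2:\Delta\phi\le\eta\}.$$

As in [10], we first spread the image out and then remove the remaining conflicts by a small perturbation. We also borrow the modular moment curve used in [12], Kolmogorov's staggered cubes [13], and Chinese remainder codes [14].

**Lemma 5 (Labels).** *Let $g\in C(\mathcal X,\mathbb R^m)$ and $t,\rho>0$. Let $\ell$ be any function on $\mathcal X$ with at most $J$ values. There is a PL map $\phi$ with $\|\phi-g\|\le2t$ and the following property. For each $(x,y)\in\mathcal N(\phi,c_Jt)$ there are $x',y'\in\mathcal X$ with*
$$|x-x'|\le\rho,\quad |y-y'|\le\rho,\quad \ell(x')=\ell(y'),\quad |g(x')-g(y')|<t.$$
*The constant $c_J\in(0,1]$ depends only on $J$ and $m$.*

**Proof.** Rescale so that $t=1$. Take the standard (Kuhn) triangulation of a cubical grid. Make it so fine that each simplex has diameter at most $\rho$ and $g$ oscillates by at most 1 on it.

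Fix a prime $P\ge4^mJ$. For a vertex $v$, put $z(v)=\lfloor g(v)\rfloor\in\mathbb Z^m$. Encode the pair $(z(v)\bmod4,\ \ell(v))$ injectively as $a(v)\in\mathbb Z/P\mathbb Z$. Set
$$\phi_k(v)=z_k(v)+\frac{a(v)^k\bmod P}{P},\qquad k=1,\dots,m,$$
and extend affinely over simplices. Then $\|\phi-g\|\le2$. Moreover, a simplex with vertex $v$ is mapped into $z(v)+[-1,2)^m$.

Let $x,y$ lie in simplices $U,U'$, with $\Delta\phi\le1$. Any two vertices of $U\cup U'$ have $z$-values at distance less than 4. Among these vertices, equal values of $a$ therefore imply equal values of $z$, $\ell$ and $\phi$. If a vertex of $U$ and a vertex of $U'$ have the same value of $a$, take them as $x'$ and $y'$.

Otherwise, observe that $a$ takes at most $2d+2\le m+1$ values on these vertices, and that
$$(1,P\phi(v))\equiv(1,a(v),\dots,a(v)^m)\pmod P.$$
By the Vandermonde determinant, the distinct image points are affinely independent. So $\phi(U)$ and $\phi(U')$ are disjoint faces of a simplex. Up to integer translation there are only finitely many such configurations. Choosing $c_J$ smaller than all their distances excludes this case. ∎

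For $0\le q\le d$ and $0<w\le r/2$, let $Z_q=Z_q(r,w)$ be the set of points of $\mathcal X$ with more than $q$ coordinates within $2w$ of $r\mathbb Z$. Note that $Z_d=\emptyset$.

**Lemma 6 (Messages).** *Let $g\in C(\mathcal X,\mathbb R^m)$ and $u\in C(\mathcal X,\mathbb R^D)$ with $D\le m$. Let $t>0$ and $0<\sigma\le R$. Suppose that $|x-y|\le mr$ implies $\Delta g\le t/4$ and $\Delta u\le\sigma/3$. Then there is a PL map $\phi$ with $\|\phi-g\|\le t$ such that*
$$\Delta\phi\le c_0t(\sigma/R)^{D/(m-q)}\quad\Longrightarrow\quad \Delta u\notin(\sigma,R]\ \text{ or }\ x,y\in Z_q .$$
*The constant $c_0\in(0,1]$ depends only on $m$.*

**Proof.** Rescale $g$ and $u$ so that $t=4$ and $\sigma=3$.

**1. The code.** Put $B=\lceil R\rceil+4$ and $K=\lceil B^{D/(m-q)}\rceil$. By Bertrand's postulate, choose primes $p_k\in(2^{k-1}K,2^kK]$ for $k=1,\dots,m$. For $e\in\mathbb Z^D$ let $\iota(e)=\sum_ie_iB^{i-1}$.

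Suppose $|e|<B$ and $\iota(e)$ is divisible by $m-q$ of these primes. Since $|\iota(e)|<B^D$, we get $\iota(e)=0$. Successive reduction modulo $B$ then gives $e=0$.

**2. Staggered grids.** Grid $k$ has walls $x_i\in r(k+m\mathbb Z)$ for $i=1,\dots,d$. Call $k$ *clean at $x$* if $x$ is at distance at least $w$ from all these walls. Each coordinate $x_i$ makes at most one index $k$ unclean.

For a cell $T$ of grid $k$, let $x_T$ be its center, clipped coordinatewise to $\mathcal X$. Products of trapezoid functions give a partition of unity $(\chi_T)$ subordinate to the closed $w$-neighborhoods of the cells, with $\chi_T=1$ at those points of $T$ where $k$ is clean. Define
$$G_k(x)=\sum_T\chi_T(x)\left(\lfloor g_k(x_T)\rfloor+\frac{\iota(\lfloor u(x_T)\rfloor)\bmod p_k}{p_k}\right).$$
If $\chi_T(x)>0$, then $|x-x_T|\le mr$. Hence $\|G-g\|\le2$.

**3. Decoding.** Label $x$ by its set of clean indices and, for each clean $k$, by the offset
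$$\lfloor u(x_T)\rfloor-\lfloor u(x)\rfloor\in\{-1,0,1\}^D,$$
where $T$ is the cell of grid $k$ containing $x$. The number $J$ of labels is bounded in terms of $m$. Apply Lemma 5 to $G$ with tolerance $t'=1/(2^mK)$ and $\rho=w$. This gives $\phi$ with $\|\phi-g\|\le4$.

Suppose $\Delta\phi\le c_Jt'$, and take the points $x',y'$ of Lemma 5. They have the same clean indices. If more than $q$ indices are unclean, then $x,y\in Z_q$.

Otherwise, for each clean $k$, the numbers $G_k(x')$ and $G_k(y')$ lie in $p_k^{-1}\mathbb Z$ and differ by less than $1/p_k$. So they are equal. The offsets also agree, so $p_k$ divides $\iota(e)$, where $e=\lfloor u(x')\rfloor-\lfloor u(y')\rfloor$. If $\Delta u\le R$, then $|e|\le R+3<B$. Step 1 gives $e=0$, and hence $\Delta u\le3$.

Finally, $K\le C(R/\sigma)^{D/(m-q)}$, which gives the stated margin. ∎

**Lemma 7 (Separation Step).** *Let $\phi$ be continuous, let $\eta>0$, and let $u\in C(\mathcal X,\mathbb R^D)$ with $D\le m$. For $0<\sigma\le R$ put $\eta'=c_1\eta(\sigma/R)^{D/(m-d)}$, where $c_1=c_0/8$. There is a PL map $\phi'$ with $\|\phi'-\phi\|\le\eta/8$ and*
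$$\mathcal N(\phi',\eta')\subseteq\mathcal N(\phi,\eta)\setminus\{\sigma<\Delta u\le R\}.$$

**Proof.** Use Lemma 6 with $g=\phi$, $q=d$ and $t=\eta/8$. Its hypothesis holds for small $r$ by uniform continuity. If $\Delta\phi'\le\eta'$, then $\Delta\phi\le\eta'+\eta/4\le\eta$. ∎

We call this a *step with data $(u,\sigma,R)$*. Along any finite or infinite sequence of steps $(\phi_i,\eta_i)$, we have $\eta_{i+1}\le\eta_i/8$. The final or limiting map $\phi$ is therefore continuous and satisfies
$$\|\phi-\phi_i\|\le\eta_i/4,\qquad \Delta\phi\ge\eta_i/2\ \text{ outside }\mathcal N(\phi_i,\eta_i). \tag{4}$$

**Lemma 8 (Completion).** *Suppose all pairs in $\mathcal N(\phi_0,\eta_0)$ satisfy $|x-y|\le R$. Then an infinite sequence of steps produces $\phi$ with*
$$\Delta\phi\ge c\,\eta_0\min(1,|x-y|/R)\quad\text{for all }x,y.$$

**Proof.** Since $d<m-d$, there is a constant $B\ge2$ with $c_1B^{-d/(m-d)}\ge1/B$. At step $i$ use the data $(\mathrm{id},RB^{-i},RB^{1-i})$. Then $\eta_i\ge\eta_0B^{-i}$, and the pairs in $\mathcal N(\phi_i,\eta_i)$ satisfy $|x-y|\le RB^{-i}$. For $x\ne y$, apply (4) with the least $i\ge0$ such that $|x-y|>RB^{-i}$. ∎

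## Appendix C: Constructive Proof for Finite Gain

We prove Theorem 1(b). Put
$$q=d-j,\qquad\delta=\varepsilon/b,\qquad r=1/\lceil16m/\varepsilon\rceil,\qquad w=r/\lceil b\rceil .$$

**1. What the prefix records.** The *coarse record* of $f$ lists its values on $\mathcal X\cap r\mathbb Z^d$, rounded up to multiples of $r$. At neighboring grid points, each rounded coordinate changes by at most one unit. Listing these changes along a spanning tree takes $C\varepsilon^{-d}$ bits.

Let $\Gamma$ consist of the points of $\mathcal X\cap w\mathbb Z^d$ with more than $q$ coordinates in $r\mathbb Z$. The *fine record* lists the values of $f$ on $\Gamma$, rounded up to multiples of $w$.

- If $j=0$, then $\Gamma$ is empty.
- If $j=1$, then $\Gamma$ is the coarse grid. Given the coarse record, each point costs $C\log b$ bits.
- If $j\ge2$, then $\Gamma$ has at most $C\varepsilon^{-d}b^{j-1}$ points and is connected by steps of length $w$. The spanning tree argument applies again.

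The two records together take at most $C\varepsilon^{-d}E_{j-1}(b)$ bits. It suffices to construct one state for each pair of records.

Define $g_k(x)=\min\big(\bar f_k(v)+|x-v|\big)$, where the minimum runs over all recorded points $v$ and their recorded values $\bar f(v)$. The map $g$ is 1-Lipschitz. Every point of $\mathcal X$ is within $r/2$ of the coarse grid, and every point of $Z_q$ is within $2w$ of $\Gamma$. So each target $f$ with these records satisfies
$$\|g-f\|\le2r\le\varepsilon/4,\qquad |g-f|\le5w\le\delta/4\ \text{ on }Z_q. \tag{5}$$

**2. The coarse address.** Apply Lemma 6 to $g$ with $u=\mathrm{id}$, $t=\varepsilon/4$, $\sigma=\varepsilon$ and $R=1$. We obtain $\phi_0$ with $\|\phi_0-g\|\le\varepsilon/4$ and margin $\eta_0=\frac{c_0}4\varepsilon^{1+\lambda_j}$. Every pair in $\mathcal N(\phi_0,\eta_0)$ satisfies $|x-y|\le\varepsilon$ or $x,y\in Z_q$. Every such pair also satisfies $\Delta g\le\eta_0+\varepsilon/2\le\varepsilon$.

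**3. The fine information.** Perform two steps, with data $(\mathrm{id},\delta,\varepsilon)$ and $(g,\delta/2,\varepsilon)$. The resulting PL map $\phi$ has margin
$$\eta\ge c\,\eta_0\,b^{-(m+d)/(m-d)}\ge c\,\varepsilon^{1+\lambda_j}b^{-3}.$$
By (4) and (5), $\|\phi-f\|\le\varepsilon$.

A pair in $\mathcal N(\phi,\eta)$ either has $|x-y|\le\delta$, or has both points in $Z_q$ and $\Delta g\le\delta/2$. In both cases $\Delta f\le\delta$. Every other pair satisfies
$$\Delta f\le\Delta\phi+2\varepsilon\le(1+2\varepsilon/\eta)\,\Delta\phi .$$
Thus (2) holds with $\Lambda=Cb^3\varepsilon^{-\lambda_j}$, which proves (b).

**4. The staircase.** For $b\le\varepsilon^{-\gamma}$ and small $\varepsilon$, part (a) applies whenever $\lambda<\lambda_j$, and part (b) applies whenever $\lambda>\lambda_j$. Together with (1), this proves (3). ∎

## Appendix D: Constructive Proof for Exact Recovery

**Proof of Theorem 2(a).** Carry out Steps 1 and 2 of Appendix C with $j=0$ and $w=r/2$. Then apply Lemma 8 with $R=\varepsilon$. The resulting state depends only on the coarse record. It satisfies $\|\phi-f\|\le\varepsilon$ and $\Delta\phi\ge c\,\varepsilon^{\lambda_0}\min(\varepsilon,|x-y|)$. Therefore
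$$\Delta f\le\Delta\phi+2\min(\varepsilon,|x-y|)\le C\varepsilon^{-\lambda_0}\Delta\phi,$$
which is (2) with $\delta=0$. ∎

**Proof of Theorem 2(b).** Memorizing $f$ at fixed grid points produces an $m$-dimensional message, for which Lemma 7 loses a power of the gain. We instead choose points at which the values of $f$ lie near an $(m-d)$-dimensional set.

Keep $r$ as above. Put $M=r^{-d}$, $\tau=r/(100M)$ and $m'=m-d+1$. Let $\Sigma\subset\mathbb R^m$ consist of the points with at least $d$ coordinates in $r(\mathbb Z+\frac12)$.

**1. The record.** Call a closed cube $Q$ of the coarse grid *active* if $f(Q)$ meets $\Sigma$. In each active cube choose $x_Q\in\tau\mathbb Z^d$ at distance at least $6\tau$ from $\partial Q$ and at most $6\tau$ from $f^{-1}(\Sigma)$. Store the coarse record, the active cubes, the points $x_Q$, and the values $f(x_Q)$ rounded up to multiples of $\tau$. This takes $C\varepsilon^{-d}\log(1/\varepsilon)$ bits.

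For each record, fix one target $g$ that has it. We build the state from $g$ and the record alone. Choose $z_Q\in\Sigma$ with $|g(x_Q)-z_Q|\le6\tau$. Let $O_Q^k$ be the closed ball of radius $k\tau$ about $x_Q$, and let $O^k=\bigcup_QO_Q^k$. Every $f$ with this record satisfies
$$\|f-g\|\le2r,\qquad |f-z_Q|\le9\tau\ \text{ on }O_Q^2. \tag{6}$$

**2. Rounding.** This step follows the idea of the Federer–Fleming projection [15]. Let $Y$ be the union of the inactive cubes and all cube boundaries. The image under $g$ of the inactive cubes has positive distance from $\Sigma$. The set $\Sigma-g(\bigcup_Q\partial Q)$ is null, being a countable union of Lipschitz images of $(m-1)$-dimensional boxes. So there is a vector $\xi$ with $|\xi|\le r/2$ such that $g(Y)+\xi$ has distance at least some $\kappa\in(0,r/2)$ from $\Sigma$.

Let $\pi:\mathcal X\to\mathcal X$ be continuous, fix $Y$, and preserve each cube. On each active cube, let it send $Q\setminus O_Q^1$ radially to $\partial Q$. Let $\omega:\mathbb R\to\mathbb R$ round to the nearest point of $r\mathbb Z$, except within distance $\kappa$ of $r(\mathbb Z+\frac12)$, where it interpolates linearly.

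Put $G=\omega(g\circ\pi+\xi)$, with $\omega$ applied coordinatewise. Then $\|G-g\|\le2r$. Outside $O^1$, at least $m'$ coordinates of $G$ lie in $r\mathbb Z$.

**3. A linear address code.** We claim that there are an integer $1\le L\le C$, a number $K\ge2$ with $K\asymp\varepsilon^{-\lambda_1}$, and vectors $a_1,\dots,a_m\in[0,1]^d$ such that, for $x,y\in\mathcal X$,
$$\operatorname{dist}\big(\langle a_k,x-y\rangle/r,\ K\mathbb Z\big)\le1\text{ for }m'\text{ indices }k\quad\Longrightarrow\quad|x-y|\le Lr. \tag{7}$$

We use a Gilbert–Varshamov argument. Choose the $a_k$ independently and uniformly. For nonzero $e\in\mathbb Z^d$, condition on all entries of $a_k$ except one that multiplies a largest entry of $e$. This shows that $\langle a_k,e\rangle$ is within $d+1$ of $K\mathbb Z$ with probability at most $2(d+1)(K^{-1}+|e|^{-1})$.

Since $m'>d$, the probability that this happens for $m'$ indices and some $e$ with $L\le|e|\le1/r$ is at most
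$$C\big(MK^{-m'}+L^{d-m'}\big).$$
This is less than 1 when $L$ and $K/M^{1/m'}$ are large constants. Rounding $(x-y)/r$ to a nearest integer vector now proves (7).

Let $\alpha_k(x)$ be the fractional part of $\langle a_k,x\rangle/(rK)$. Put $\psi_k=r\min(\alpha_k,1-\alpha_k)$, a continuous function with values in $[0,r/2]$.

**4. Labels.** For each active $Q$, fix a set $I_Q$ of $d$ indices at which $z_Q$ has entries in $r(\mathbb Z+\frac12)$. Points of $O_Q^1$ receive a *core label*, consisting of $I_Q$ and these entries modulo $7r$. Every other point $x$ receives a label consisting of:

- the set of $k$ with $G_k(x)\in r\mathbb Z$;
- the set of $k$ with $\alpha_k(x)<1/2$;
- the integer index vector, modulo $L+2$, of a cube containing $x$;
- whether $x\in O^5$.

The number of labels is bounded by a constant. Apply Lemma 5 to $G+\psi$ with $t=r/K$ and $\rho=\tau$. This gives $\phi_0$ and a margin $\eta_0=c_Jr/K$. Let $(x,y)\in\mathcal N(\phi_0,\eta_0)$, with associated points $x',y'$. Then $|G(x')-G(y')|<r$.

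Suppose first that $x'\in O_Q^1$ and $y'\in O_{Q'}^1$. Then $|z_Q-z_{Q'}|\le5r+14\tau\le6r$. By the labels, $z_Q$ and $z_{Q'}$ agree on $I_Q=I_{Q'}$.

Otherwise both points lie outside $O^1$. For at least $m'$ indices $k$, the values $G_k(x')$ and $G_k(y')$ lie in $r\mathbb Z$ and hence are equal. For these indices $|\psi_k(x')-\psi_k(y')|<r/K$, and the labels give $|\alpha_k(x')-\alpha_k(y')|<1/K$. By (7) and the cube labels, $x'$ and $y'$ lie in the same cube. Either both lie in its ball $O_Q^5$, or both lie outside $O^5$.

Consequently, every pair in $\mathcal N(\phi_0,\eta_0)$ with $|x-y|>12\tau$ has one of two types:

- (i) $x\in O_Q^2$ and $y\in O_{Q'}^2$ with $Q\ne Q'$, where $z_Q,z_{Q'}$ are within $6r$ and agree on $I_Q=I_{Q'}$;
- (ii) $x,y\notin O^4$ and $|x-y|\le2r$.

**5. One message for both types.** Let $\bar z_Q\in\mathbb R^{m-d}$ be $z_Q$ with the entries in $I_Q$ deleted. Rank the active cubes in increasing order of the first entry of $\bar z_Q$, breaking ties arbitrarily. Put
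$$u_Q=\bar z_Q+100\tau\operatorname{rank}(Q)\,(1,0,\dots,0).$$
Choose a continuous $u:\mathcal X\to\mathbb R^{m-d}$ with $u=u_Q$ on $O_Q^2$ and $u(x)=(x,0)$ outside $O^4$.

For type (i) we have $\max(|z_Q-z_{Q'}|,100\tau)\le\Delta u\le7r$. For type (ii) we have $\Delta u=|x-y|$. Using (6), both types satisfy
$$12\tau<\Delta u\le7r,\qquad\Delta f\le2\Delta u. \tag{8}$$

**6. All scales.** Put
$$s=\lceil\sqrt{\log(1/\varepsilon)}\rceil,\qquad B=\Big(\frac{7r}{12\tau}\Big)^{1/s},\qquad R_i=7rB^{-i}.$$
Perform steps with data $(u,R_i,R_{i-1})$ for $i=1,\dots,s$. Since $u$ has $m-d$ components, $\eta_i=\eta_0(c_1/B)^i$. Thus $\eta_i\ge\mu R_i$, where $\mu=c_1^s\eta_0/(7r)$.

By (8), the pairs still confused after step $s$ satisfy $|x-y|\le12\tau=R_s$. Continue with Lemma 8, and let $\phi$ be the limit. Adding the displacements gives $\|\phi-f\|\le6r\le\varepsilon$. There are three cases.

- If $|x-y|\le12\tau$, Lemma 8 gives $\Delta\phi\ge c\mu|x-y|\ge c\mu\,\Delta f$.
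- If the pair has type (i) or (ii), then $R_i<\Delta u\le R_{i-1}$ for some $1\le i\le s$. By (4) and (8), $\Delta\phi\ge\mu R_i/2\ge\mu\,\Delta f/(4B)$.
- If the pair lies outside $\mathcal N(\phi_0,\eta_0)$, then $\Delta\phi\ge\eta_0/2$. Hence $\Delta f\le(1+4\varepsilon/\eta_0)\Delta\phi$.

So (2) holds with $\delta=0$ and
$$\Lambda= CKB\,c_1^{-s}\le\varepsilon^{-\lambda_1}e^{C\sqrt{\log(1/\varepsilon)}}.\qquad∎$$

## Appendix E: Realization by ReLU Networks

We prove Corollary 3. Here "polynomial" and "polylogarithmic" refer to $1/\varepsilon$.

**1. Lower bound.** Suppose a class contains an $(\varepsilon,b,\Lambda)$-refinable state for each target. Then any $\eta$-net of the class, with $\eta=\varepsilon/(b\Lambda)$, contains a $(2\varepsilon,b,\Lambda)$-refinable state for each target.

Consider networks with $W$ nonzero parameters, depth at most $L$, and parameter bound $A\ge2$. Deleting unused neurons and rounding the parameters to multiples of $\eta(CWA)^{-CL}$ gives an $\eta$-net of log-cardinality at most $CWL\log(WLA/\eta)$. We may assume $W$ is polynomial, since otherwise there is nothing to prove. So $W$ is at least $S(2\varepsilon,b,\Lambda)$ divided by a polylogarithm. Theorem 1(a) and (1) give the claimed bound.

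**2. A circuit for the vertex values.** If $\lambda<\lambda_d$, use the map $g$ of Appendix C, built from the coarse record at accuracy $\varepsilon/b$. Its minimum formula is already a network of size $O(\varepsilon^{-d}b^d)$ and logarithmic depth.

In the other cases, use the full construction of Appendix C. At the cost of constant factors, take $\varepsilon$ and $b$ to be powers of two, and round each margin down to a power of two. Let $n$ be the number of recorded points. At a rational point with $O(\log(1/\varepsilon))$ bits, $g$ is computed by a Boolean circuit of size $n\cdot\mathrm{polylog}$ and polylogarithmic depth.

The construction invokes Lemma 6 three times. Each invocation starts from maps with polynomial Lipschitz constants. It can therefore use grids of polynomial size, and it returns a map with polynomial Lipschitz constant. Evaluating the returned map takes boundedly many evaluations of the input maps, arithmetic operations and floors, all on rationals with $O(\log(1/\varepsilon))$ bits.

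Hence the final state is a Kuhn interpolant on a grid of polynomial size. Its vertex values are multiples of one fixed rational. They are affine functions of the output bits of a circuit of size $n\cdot\mathrm{polylog}$ and polylogarithmic depth.

**3. From the circuit to a network.** We use Yarotsky's decomposition into subgrids [7]. Rescale the grid to lie in $\mathbb Z^d$. Its hat function $\chi$ is a fixed ReLU network with $0\le\chi(x)\le\max(0,1-|x|)$.

Fix $a\in\{0,1,2\}^d$. In each coordinate, the boxes $v+[-1,1]^d$ with $v\equiv a\pmod3$ are separated by unit gaps. Binary search, with ramps placed in the gaps, gives a network of logarithmic size that outputs the binary digits of $(v-a)/3$ exactly on each box. Elsewhere these outputs lie in $[0,1]$. Let $\hat v(x)$ be the vector reconstructed affinely from the digits. On the domain,
$$\Theta_a(x):=\sum_{v\equiv a}\chi(x-v)=\min\Big\{\chi(x-\hat v(x)),\ \min_i\max\big(0,1-\operatorname{dist}(x_i,a_i+3\mathbb Z)\big)\Big\}.$$
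The periodic distances are computed by logarithmically many foldings.

Feed the digits into the circuit, implementing AND by $\max(0,\alpha+\beta-1)$ and NOT by $1-\alpha$. Each output $\beta$ lies in $[0,1]$, and it is the correct bit wherever $\Theta_a>0$. Therefore $\beta\,\Theta_a=\min(\beta,\Theta_a)$ on the whole domain.

A linear combination of these terms and the $\Theta_a$, summed over $a$, computes the state exactly. The network has $n\cdot\mathrm{polylog}$ nonzero parameters, polylogarithmic depth and polynomially bounded weights. Since $n\le C\varepsilon^{-d}E_{j-1}(b)$, this proves the corollary. ∎
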